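# The price of convexity and balance in robust ad-hoc network design

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex planar region of area $A$ is to be divided among vehicles with radio range $r$, so that the network is connected wherever the vehicles are in their sub-regions and no sub-region has area above $W$. Let $\kappa=1+\sqrt3/2$. Up to a boundary term, we prove that the minimum number of convex sub-regions is $3A/(2\kappa r^2)$ if $W\ge 2\kappa r^2$, and is strictly larger if $W/r^2$ is fixed below this threshold. For star-shaped sub-regions the minimum is $A/(\kappa r^2)+A/W$, provided that $W/r^2$ exceeds a large absolute constant. Simply connected sub-regions beat this formula for every fixed finite value of $W/r^2$. Without a workload limit, convexity asymptotically costs a factor $3/2$ in the plane and nothing in higher dimensions.

## 1 Introduction

Consider a fleet that patrols a convex region $C$, with each vehicle confined to its own sub-region. Two vehicles can exchange messages when they are at most $r$ apart, and the network must stay connected however they move. Carlsson, Behroozi, and Li [4] posed the problem of designing such sub-regions. They approximated the smallest possible radius within a factor of 2.77 for arbitrary sub-regions, 5.94 for convex ones, and 7.31 for convex ones of equal area, and they asked about star convexity and simple connectivity. These guarantees leave open what the optimum is, and how much it costs to insist on simple shapes or on a fair division of work.

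To state the problem, let $C$ be compact and convex, with area $A>0$ and perimeter $P$. A *partition* of $C$ consists of $n\ge2$ compact sets $R_1,\dots,R_n$ with nonempty interiors, whose union is $C$ and whose pairwise intersections have area zero. A *transversal* is a tuple $\mathbf x\in\prod_i R_i$, and $G_r(\mathbf x)$ is the graph that joins $i$ and $j$ when $\|x_i-x_j\|\le r$. A partition is *feasible* if this graph is connected for every transversal. Given a class $\mathcal S$ of shapes and a workload limit $W\in(0,\infty]$, we consider

$$
\begin{aligned}
\text{minimize}\quad & n \qquad \text{s.t.} && (*)\\
&R_1,\dots,R_n \text{ is a feasible partition of } C,\\
&R_i\in\mathcal S \ \text{ and }\ \operatorname{Area}(R_i)\le W\quad\forall i .
\end{aligned}
$$

We denote the optimum by $N_{\rm cvx}$, $N_{\rm star}$, $N_{\rm sc}$, or $N_{\rm any}$ for convex, star-shaped, simply connected, or arbitrary sub-regions. Put
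$$\kappa=1+\sqrt3/2=(\sqrt3-1)^{-2}.$$
The baseline, for $W=\infty$, is $N_{\rm any}=A/(\kappa r^2)+O(P/r+1)$. Our results are as follows.

- **Convex sub-regions** (Theorems 8 and 10). If $W\ge2\kappa r^2$, then
$$N_{\rm cvx}=\frac32\cdot\frac{A}{\kappa r^2}+O(P/r+1).$$
The threshold is sharp: any smaller fixed value of $W/r^2$ forces a larger leading coefficient.

- **Star-shaped sub-regions** (Theorems 11 and 14). There is an absolute constant $\mu_0$ such that, if $W\ge\mu_0r^2$, then
$$N_{\rm star}=\frac{A}{\kappa r^2}+\frac AW+O(P/r+1).$$

- **Simply connected sub-regions** (Theorem 15). For every fixed finite value of $W/r^2$, the last formula exceeds $N_{\rm sc}$ by at least a positive multiple of $A/r^2$ as $r\to0$.

- **Higher dimensions** (Theorem 17). For a convex body in $\mathbb R^d$ with $d\ge3$ and $W=\infty$, we have $N_{\rm cvx}/N_{\rm any}\to1$ as $r\to0$.

In the formulation of [4], where $n$ is given and $r$ is minimized, the optimal radius for convex sub-regions is therefore asymptotic to $(\sqrt3-1)\sqrt{3A/(2n)}$. Suppose that a vehicle may receive at most $\beta$ times the average area. Then this radius is attainable for $\beta>3$ and unattainable for $\beta<3$ (Corollary 16).

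There are two limitations. The constant $\mu_0$ produced by our proof is very large. We also do not determine the leading coefficient of $N_{\rm cvx}$ below its threshold, so the constant for equal areas remains unknown.

### Related work

To our knowledge, the best published guarantees for this partitioning problem are those of [4]. Its lower bound on the radius, used there for both arbitrary and convex sub-regions, is asymptotic to $0.723\sqrt{A/n}$. The correct constants are about $0.732$ and $0.897$. The related task of *evaluating* the worst-case radius of given regions was studied by Chambers et al. [5].

The constant $\kappa$ comes from the placement of stationary sensors. Bai et al. [2] proved that a pattern of parallel rows is asymptotically optimal for simultaneous coverage and connectivity; see also Bhattacharya and Mondal [3]. The baseline above is essentially their bound combined with the idea, from [4], of keeping some vehicles stationary, and we do not claim it as new. Our proofs need a stability version of that bound, which also applies to disconnected point sets and shows that efficient relays have almost no room to move.

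Placing one point on the common wall of two rooms, guided by a matching, is a standard device for art gallery problems [7], and the resulting fraction $2/3$ is familiar from planar matching theory [10]. Lemma 9 is a variant of the usual star-factor argument [1]. Section 4 uses distant representatives [8] and a theorem of Haxell [9]. The crossing layers of Section 7 are in the spirit of Chazelle's construction [6].

### Notational Conventions

We write $B(z,t)$ for the closed disk of radius $t$ about $z$. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise. In Sections 2–5, all proofs, lemmas, and algorithms are scaled so that $r=1$. A finite set $X\subset C$ then *covers* $C$ if every point of $C$ is within distance 1 of $X$. The lower bounds in Theorems 3, 8, and 11 follow from $n\ge A/W$ when $A\le P$, so in proving them, and in the auxiliary results they use, we assume $A>P$.

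## 2 The unconstrained version of (*)

We start with the basic consequence of feasibility.

**Lemma 1.** *In a feasible partition, every disk $B(y,1)$ with $y\in C$ contains a sub-region. Hence any choice of one point from each sub-region of area at most $\pi$ covers $C$.*

*Proof.* Let $y\in R_i$. If every other sub-region had a point outside $B(y,1)$, then those points and $x_i=y$ would form a transversal in which vehicle $i$ is isolated. $\square$

Let $X\subset C$ be any set of $k$ points that covers $C$. Let $q$ be the number of components of $G_1(X)$, and let $h$ be the number of points of $X$ on the boundary of its convex hull.

Suppose that $z\in C$ is farther than 1 from $\partial C$. Then $z$ lies in no closed half-plane, and in no disk of radius greater than 1, whose interior misses $X$. Indeed, such a set would contain a disk of radius slightly above 1 that contains $z$, and the center of that disk would be an uncovered point of $C$.

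The points of $C$ within distance 1 of $\partial C$ have area at most $P<A$. Thus $X$ is not collinear, and we may fix a Delaunay triangulation of $X$. It has $2k-2-h$ triangles, and those of circumradius at most 1 have total area at least $A-P$.

Let $F$ consist of the edges of length at most 1 in a Euclidean minimum spanning tree of $X$. There are $k-q$ of them, and they belong to every Delaunay triangulation. Let $j(T)\in\{0,1,2\}$ count the sides of a triangle $T$ that lie in $F$. All edges except $h$ lie in two triangles, so $\sum_Tj(T)\ge2(k-q)-h$, and therefore
$$\sum_T\bigl(1-j(T)\bigr)\le2(q-1).\tag{1}$$

Give each triangle the *allowance*
$$a(T)=\frac\kappa2+\frac{\sqrt3-1}{2}\bigl(1-j(T)\bigr).$$
Define its *loss* $\lambda(T)$ to be $a(T)-\operatorname{Area}(T)$ if its circumradius is at most 1, and $a(T)$ otherwise. Finally, set
$$\Delta=\sum_T\lambda(T)+\frac{\kappa h}{2},\qquad D=\Delta+q-1 .$$

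**Lemma 2.** *All losses are nonnegative, and*
$$A-P+\Delta\le\kappa k+(q-1).\tag{2}$$

*Proof.* Allowances are positive, so consider a triangle of circumradius $\rho\le1$. If $j(T)=0$, its area is at most $3\sqrt3/4=a(T)$. If $j(T)=2$, its area is at most $1/2$, whereas $a(T)=1-\sqrt3/4>0.56$. If $j(T)=1$ and its side in $F$ has length $\ell\le1$, then
$$\operatorname{Area}(T)\le\frac\ell2\Bigl(\rho+\sqrt{1-\ell^2/4}\Bigr)\le\frac\kappa2-\frac\ell2(1-\rho),\tag{3}$$
because $\frac\ell2\bigl(1+\sqrt{1-\ell^2/4}\bigr)$ is strictly increasing on $[0,1]$. This proves nonnegativity. By (1),
$$A-P+\sum_T\lambda(T)\le\sum_Ta(T)\le\kappa\Bigl(k-1-\frac h2\Bigr)+(\sqrt3-1)(q-1),$$
which implies (2). $\square$

A transversal of a feasible partition covers $C$ and has $q=1$. We obtain the following bound, which also holds if single points are admitted as sub-regions, as they are in [4].

**Theorem 3.** *Every feasible partition satisfies $n\ge(A-Pr)/(\kappa r^2)$.*

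### 2.1 Stability of the lower bound

The only triangle in (3) with area $\kappa/2$ is the isosceles triangle $T_0$ with base 1, legs $2\cos15^\circ$, and angles $30^\circ,75^\circ,75^\circ$. Its circumradius is 1.

Call a triangle *good* if $j(T)=1$ and $\lambda(T)\le\eta$, where $\eta\le10^{-4}$ is an absolute constant to be fixed now. Its side in $F$ is its *base*, and the other two sides are its *legs*. A good triangle has circumradius $\rho\le1$, and by compactness good triangles approach $T_0$ in shape and size as $\eta\to0$. We can therefore choose $\eta>0$ so that every good triangle $T$ has these properties:

- **(G1)** Its base has length at least $0.9$, its legs have length at least $1.92$, and its angles lie in $[29^\circ,76^\circ]$. By (3), $1-\rho\le4\lambda(T)$.
- **(G2)** Its circumcenter lies inside it, at distance at least $1/4$ from each side.
- **(G3)** For each leg $pp'$, the half of the *lens* $B(p,1)\cap B(p',1)$ on the side of $T$ lies in $T$ and misses the other two sides.
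- **(G4)** The point halfway between the midpoints of the legs is farther than $1.05$ from both ends of the base.

In $T_0$, the smallest distance in (G2) is $0.258\ldots$, and the distance in (G4) is $1.058\ldots$. The half-lens in (G3) extends less than $0.04$ along the leg from its midpoint, and less than $0.26$ away from the leg.

Call a point of $X$ *spoiled* if it is on the boundary of the convex hull or is a vertex of a triangle that is not good. Call it *regular* if neither it nor any of its Delaunay neighbors is spoiled.

**Lemma 4.** *The number of points of $X$ that are not regular is $O(D)$.*

*Proof.* At most $\Delta/\eta$ triangles have loss above $\eta$, and these include all triangles with $j=2$. By (1), the number with $j=0$ exceeds the number with $j=2$ by at most $2(q-1)$. Also $h\le2\Delta/\kappa$. Thus there are $O(D)$ spoiled points.

An edge from a spoiled point to an unspoiled one has good triangles on both sides. By the angle bound in (G1), each spoiled point has at most 12 such edges. $\square$

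**Lemma 5.** *If $p$ is regular and $(X\setminus\{p\})\cup\{x\}$ covers $C$, then $\|x-p\|\le100\max_{T\ni p}\lambda(T)$.*

*Proof.* Let $T=pp'p''$ be a triangle at $p$, with circumcenter $o$ and circumradius $\rho$. We first show that every other point $z\in X$ satisfies
$$\|z-o\|^2>\rho^2+0.05,\quad\text{and hence}\quad\|z-o\|>1.02.\tag{4}$$

Consider a side of $T$, and let the good triangle across it have circumcenter $o'$ and circumradius $\rho'$. The difference
$$(\|z-o\|^2-\rho^2)-(\|z-o'\|^2-\rho'^2)$$
is $2\|o-o'\|$ times the signed distance of $z$ beyond that side. The second bracket is nonnegative by the Delaunay property, and $2\|o-o'\|\ge1$ by (G2).

If (4) fails, $z$ therefore lies at most $0.05$ beyond each side of $T$. It is then within $0.05/\sin14.5^\circ<0.2$ of some $z'\in T$. Nearest neighbors are Delaunay neighbors, so (G1) shows that $z$ is at least $0.9$ from each vertex of $T$. Hence $z'$ is at least $0.7$ from each. Writing $z'=\sum\alpha_ip_i$ as a convex combination of these vertices gives
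$$\rho^2-\|z'-o\|^2=\sum_i\alpha_i\|z'-p_i\|^2\ge0.49 .$$
Thus $\|z'-o\|\le\rho-0.245$ and $\|z-o\|<\rho$. This contradicts the Delaunay property and proves (4).

Now move from $o$ a distance $t$ along the perpendicular bisector of $p'p''$, away from that side, where $4(1-\rho)<t<0.02$. We reach a point $y\in T\subset C$ with
$$\|y-p'\|^2=\|y-p''\|^2\ge\rho^2+t/2>1 .$$
By (4), no point of $X\setminus\{p\}$ covers $y$, so $x$ does. Letting $t$ decrease gives $\|x-o\|\le1+4(1-\rho)$.

Assume $x\ne p$, and choose $T$ so that its angle at $p$ contains the direction $p-x$. This angle also contains the direction $o-p$, whence $\|x-o\|\ge\rho+\|x-p\|\cos76^\circ$. Therefore $\|x-p\|\cos76^\circ\le5(1-\rho)\le20\lambda(T)$, and the lemma follows. $\square$

**Theorem 6.** *Let $p_1,\dots,p_m$ be distinct points of a set $X$ that covers $C$. Suppose that $(X\setminus\{p_i\})\cup\{x\}$ covers $C$ for every $i\le m$ and every $x\in R_i$. Then, for all $L\ge1$,*
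$$\sum_{i=1}^m\min\{\operatorname{Area}(R_i),L\}=O(LD).$$

*Proof.* Indices with $p_i$ not regular contribute $O(LD)$, by Lemma 4. If $p_i$ is regular, Lemma 5 and $\eta\le10^{-4}$ give $\operatorname{Area}(R_i)\le\pi\sum_{T\ni p_i}\lambda(T)$. Each triangle occurs in at most three of these sums. $\square$

### 2.2 A backbone of relays

Our planar constructions share the following ingredient. Let $\Lambda$ be the lattice generated by $u=(1,0)$ and $v=(1/2,\kappa)$. Its points are the vertices of a tiling by copies of $T_0$, so every point of the plane is within distance 1 of $\Lambda$.

Let $S$ be the set of points of $C$ within distance 2 of $\partial C$. Let $Y$ be a maximal subset of $S$ with mutual distances at least $1/3$. A packing argument gives $|Y|=O(P+1)$. Every point of $S$ is within $1/3$ of $Y$, and $S$ is connected, so $G_{2/3}(Y)$ is connected. Put
$$\varepsilon=\frac1{10(A+1)},\qquad\sigma=1-2\varepsilon,\qquad\Xi=(\sigma\Lambda\cap C)\cup Y .$$
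A sub-region contained in $B(z,\varepsilon)$ is called a *relay at $z$*.

**Lemma 7.** *We have $|\Xi|\le A/\kappa+O(P+1)$, and every partition with a relay at each point of $\Xi$ is feasible.*

*Proof.* The fundamental parallelograms at the points of $\sigma\Lambda\cap C$ have area $\kappa\sigma^2$ and lie in a neighborhood of $C$ of area $A+O(P+1)$. Since $A/\sigma^2=A+O(1)$, the count follows.

Every point of $C$ is within $\sigma$ of $\Xi$: use $Y$ on $S$, and the lattice elsewhere. Each row of $\sigma\Lambda\cap C$ has spacing $\sigma$ and ends in $S$, so $G_\sigma(\Xi)$ is connected. As $\sigma+2\varepsilon=1$, the vehicles in the relays are always connected to one another, and every other vehicle is adjacent to one of them. $\square$

## 3 Problem (*) with a convexity constraint

Two vehicles whose sub-regions share a wall can stand at the same point, where they are worth no more than one. In a convex partition this can be made to waste a third of the fleet.

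**Theorem 8.** *Every feasible convex partition satisfies*
$$n\ge\frac{3(A-Pr)}{2\kappa r^2}.$$
*There is an absolute constant $c>0$ such that, if all sub-regions have area at most $(1-\delta)\,2\kappa r^2$ with $0<\delta<1$, then*
$$n\ge\frac{3(A-Pr)}{2\kappa r^2}+c\,\delta\,\frac A{r^2}.$$

The proof uses one combinatorial lemma.

**Lemma 9.** *Let $I$ be a set of vertices of degree at least 3 in a simple planar graph. Then $I$ can be covered by vertex-disjoint paths, each having two or three vertices.*

*Proof.* Call a family of such paths *optimal* if it covers as many vertices of $I$ as possible. Suppose that an optimal family misses $x\in I$, and let $y$ be a neighbor of $x$.

Then $y$ is the middle of a three-vertex path whose ends both lie in $I$. Otherwise we could cover $x$ without uncovering any vertex of $I$, in one of the following ways:

- If $y$ is uncovered, add the path $xy$.
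- If $y$ is in a two-vertex path, extend that path to $x$.
- If $y$ is an end of a three-vertex path, detach $y$ and pair it with $x$.
- If $y$ is a middle vertex with an end outside $I$, replace that end by $x$.

Exchanging $x$ with either end of the path through $y$ produces an optimal family with the same middle vertices. In the new family that end is uncovered, and the operation can be repeated from it.

Let $U$ consist of $x$ and all vertices that can be uncovered by a sequence of such exchanges, and let $V$ be the set of their neighbors. Every vertex of $V$ is a middle vertex, and no vertex of $U$ is. For $y\in V$, both original ends of its path belong to $U$: when a neighbor of $y$ is reached, each of them has either been exchanged already or can be exchanged next. Hence $|U|\ge2|V|+1$.

On the other hand, the planar bipartite graph between $U$ and $V$ has at least $3|U|$ edges and at most $2(|U|+|V|)-4$. This gives $|U|\le2|V|-4$, a contradiction. $\square$

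*Proof of Theorem 8.* Join two sub-regions if they share a segment of positive length. This graph is planar. If a sub-region misses $\partial C$, its boundary is covered by the other sub-regions, each of which meets it in at most a segment. It therefore has degree at least 3.

By Lemma 9, the sub-regions can be grouped into $t$ three-vertex paths, $m$ adjacent pairs, and $b$ single sub-regions that meet $\partial C$. Thus $n=3t+2m+b$. Choose a transversal as follows.

- The vehicles of a pair stand at a common point.
- In a three-vertex path, the middle vehicle stands at a common point with one end. The other end, called *free*, uses an interior point of its sub-region.
- Each remaining vehicle stands on $\partial C$.

The set $X$ of occupied points covers $C$ and has $q=1$. Moreover $k\le2t+m+b$ and $k-h\le2t+m$. Since $\Delta\ge\kappa h/2$, Lemma 2 gives
$$A-P\le\kappa\Bigl(k-\frac h2\Bigr)\le\kappa\Bigl(2t+m+\frac b2\Bigr)=\frac{2\kappa}3n-\frac\kappa6(2m+b).$$
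Writing $E=\frac{2\kappa}3n-(A-P)$, we conclude that
$$E\ge\frac\kappa6(2m+b)\ge0.\tag{5}$$
This is the first assertion.

For the second, (2) and (5) give
$$D=\Delta\le\kappa(2t+m+b)-(A-P)=E+\frac\kappa3(b-m)\le3E .$$
A free vehicle is alone at its point, and moving it within its sub-region produces another transversal. Theorem 6, with $L=4>2\kappa$, shows that the free ends have total area $O(E)$. Interchanging the roles of the two ends in every path gives the same bound for the other ends. By (5), the pairs and single sub-regions also have total area $O(E)$.

Only the $t\le n/3$ middle sub-regions remain, so
$$A\le(1-\delta)\frac{2\kappa n}3+O(E)=(1-\delta)(A-P+E)+O(E).$$
Thus $\delta A=O(E)$. Since $n=3(A-P+E)/(2\kappa)$, the proof is complete. $\square$

### 3.1 A matching algorithm

The proof suggests using two relays for each large sub-region. A brick wall, which has two junctions per brick, provides exactly this ratio.

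> **Input:** A convex region $C$, scaled so that $r=1$.
>
> **Output:** A feasible convex partition with all areas at most $2\kappa$.
>
> 1. Intersect $C$ with the bricks
> $$\sigma\{xu+yv:\ 2i+j\le x\le2i+j+2,\ \ j\le y\le j+1\},\qquad i,j\in\mathbb Z .$$
> Here and below, keep only pieces with nonempty interior.
> 2. For each point of $\Xi$ that lies in $Y$ or on $\partial C$, cut one piece containing it along two distinct lines through it.
> 3. Each $z\in\Xi$ is now a corner of some piece. Slice off that corner with a line, taking the slices pairwise disjoint and the slice at $z$ inside $B(z,\varepsilon)$.
>
> **Algorithm 1:** BrickPartition$(C)$.

**Theorem 10.** *If $W\ge2\kappa r^2$, then $N_{\rm cvx}\le3A/(2\kappa r^2)+O(P/r+1)$. If $W<2\kappa r^2$, then $N_{\rm cvx}\le3A/W+O(P/\sqrt W+1)$.*

*Proof.* The lattice point $\sigma(xu+jv)$ is a corner of a brick above it if $x\equiv j\pmod 2$, and of a brick below it otherwise. After Step 2, every $z\in\Xi$ therefore belongs to a piece that lies in a wedge with apex $z$ and angle less than $\pi$. So Step 3 is possible, and it preserves convexity. The output is feasible by Lemma 7.

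A brick has area $2\kappa\sigma^2$, so Step 1 creates $A/(2\kappa)+O(P+1)$ pieces. Step 2 adds $O(P+1)$, and Step 3 adds $|\Xi|$. This proves the first bound. For the second, apply the first with the smaller radius $\sqrt{W/(2\kappa)}$. $\square$

## 4 Problem (*) with star-shaped sub-regions

A star-shaped sub-region can have many relays along its boundary, so the obstruction of Section 3 disappears. One can use $A/\kappa$ vehicles as relays and $A/W$ others to carry the workload. We show that, when $W$ is large, nothing is gained by combining these two jobs.

**Theorem 11.** *There is an absolute constant $\mu_0$ such that, if $W\ge\mu_0r^2$, then*
$$N_{\rm star}\ge\frac{A-Pr}{\kappa r^2}+\frac AW .$$

By Lemma 1, large sub-regions are not needed for coverage. The difficulty is that they might connect different components of the remaining vehicles, and might do so collectively even if none does so alone. We will position almost all of their vehicles, simultaneously, so that they connect nothing.

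Let $X$ cover $C$, and keep the notation of Section 2. Call $y\in C$ *private* if all points of $X\cap B(y,1)$ belong to one component of $G_1(X)$. Every point of $X$ is private.

**Lemma 12.** *Let $I\subset C$ be a segment of length 4 whose distance from every spoiled point exceeds 1. Then $I$ contains a private point.*

*Proof.* We recall why $X\cap B(y,1)$ induces a connected subgraph of the Delaunay triangulation. Let $g$ be affine on each triangle, with $g(p)=\|p-y\|^2$ for $p\in X$. The lifting characterization of Delaunay triangulations says that $g$ is convex. Hence $g\le1$ along the segment joining any two points of $X\cap B(y,1)$. Each face whose relative interior meets this segment has a vertex in $B(y,1)$, and following these faces gives the required path.

Suppose that no point of $I$ is private. Then each $y\in I$ lies in the lens of a Delaunay edge whose ends are in different components. This edge is not in $F$, and its ends are unspoiled. It is therefore a leg of two good triangles. By (G3), its lens lies in the union of the open edge and the two open triangles.

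In particular, the midpoint of $I$ lies in a good triangle $T$. Since $T$ has diameter less than 2, both ends of $I$ are outside $T$. Since $I$ contains no point of $X$, it crosses two different sides of $T$, at interior points $y_1,y_2$ of those sides.

By the preceding description of the lenses, these sides are the legs of $T$, and each $y_i$ lies in the lens of its leg. By (G1), $y_i$ is within $0.04$ of the midpoint of that leg. By (G4), the point $y=(y_1+y_2)/2$ is farther than 1 from both ends of the base, so it lies in neither lens. But $y\in I$ is interior to $T$, so the lens that contains it must belong to a leg of $T$. This is a contradiction. $\square$

**Lemma 13** (Haxell [9]). *If a graph has maximum degree at most $d\ge1$ and its vertices are partitioned into classes of size at least $2d$, then it has an independent set containing one vertex from each class.*

*Proof of Theorem 11.* Let $L\ge5184$ be an absolute constant to be chosen. Call a sub-region *light* if its area is at most $L$, and *heavy* otherwise. Form $X$ by choosing distinct points, one in each of the $k$ light sub-regions.

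By Lemma 1, $X$ covers $C$, and it still does when a point is moved within its sub-region. Let $Z$ be the union of the disks of radius 5 about the spoiled points. Theorem 6 and Lemma 4 give absolute constants $K_1,K_2$, independent of $L$, with
$$\sum_{R\text{ light}}\operatorname{Area}(R)\le K_1LD,\qquad\operatorname{Area}(Z)\le K_2D.\tag{6}$$
Call a heavy sub-region $R$ *exceptional* if $\operatorname{Area}(R\cap Z)>L/2$, and *ordinary* otherwise. There are at most $2K_2D/L$ exceptional sub-regions.

Let $R$ be ordinary and star-shaped about $z_0$. The set $R'=R\setminus(Z\cup B(z_0,4))$ has area at least $L/2-16\pi\ge L/4$. For $z\in R'$, the segment of length 4 from $z$ toward $z_0$ lies in $R$ and satisfies the hypothesis of Lemma 12. So every point of $R'$ is within distance 4 of a private point of $R$.

Tile the plane by half-open unit squares, and let $\mathcal Q(R)$ be the set of squares that contain a private point of $R$. The concentric $9\times9$ squares cover $R'$. The sets $R'$ overlap only in area zero, so every family $J$ of ordinary sub-regions satisfies
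$$\Bigl|\bigcup_{R\in J}\mathcal Q(R)\Bigr|\ge\frac{L}{4\cdot81}|J|\ge16|J| .$$
By Hall's marriage theorem, each ordinary $R$ can be assigned 16 squares of $\mathcal Q(R)$, with no square assigned twice.

Join two assigned squares if their closures meet. This graph has maximum degree at most 8, so Lemma 13 selects one square for each ordinary $R$, with no two selected squares touching. Place the vehicle of $R$ at a private point of $R$ in its square.

These vehicles are more than 1 apart, and each is adjacent to exactly one component of $G_1(X)$. After adding them, there are still $q$ components.

Now add the exceptional vehicles one at a time, at arbitrary positions. A unit disk contains at most five points with mutual distances greater than 1, so each addition lowers the number of components by at most 4. The final graph is connected, whence $q-1\le8K_2D/L$.

Choose $L=\max\{5184,24K_2\}$, so that $q-1\le D/3$. Lemma 2 then gives
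$$\kappa k\ge A-P+D-2(q-1)\ge A-P+D/3 .$$
By (6), there are at least $(A-K_1LD)/W$ heavy sub-regions. Consequently
$$n\ge\frac{A-P}\kappa+\frac AW+D\Bigl(\frac1{3\kappa}-\frac{K_1L}W\Bigr),$$
and the theorem holds with $\mu_0=3\kappa K_1L$. $\square$

### 4.1 A matching algorithm

> **Input:** A convex region $C$ and a limit $W$, scaled so that $r=1$.
>
> **Output:** A feasible star-shaped partition with all areas at most $W$.
>
> 1. Cut $C$ along the horizontal rows of $\sigma\Lambda$. Cut each strip vertically into pieces of area $W$ and at most one smaller piece.
> 2. For each point of $Y$ that is interior to a piece, cut that piece along a line through the point.
> 3. Fix an interior point $z_Q$ of each piece $Q$. Assign each $z\in\Xi$ to a piece $Q$ with $z\in\partial Q$.
> 4. Form a relay at $z$ by intersecting $Q$ with a narrow wedge from $z_Q$ around $z$, and with the half-plane beyond a line that crosses $z_Qz$ perpendicularly just before $z$. Take the relays pairwise disjoint. Return them and the closures of the remainders of the pieces.
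>
> **Algorithm 2:** StarPartition$(C,W)$.

**Theorem 14.** *For every $W\in(0,\infty]$, we have $N_{\rm star}\le A/(\kappa r^2)+A/W+O(P/r+1)$.*

*Proof.* Steps 1 and 2 create at most $A/W+O(P+1)$ convex pieces, and every point of $\Xi$ lies on the boundary of one of them. The $|\Xi|$ relays are convex and can be made arbitrarily small. Each removes a terminal part of some segments from $z_Q$ to $\partial Q$, so the remainder of $Q$ is star-shaped about $z_Q$. Lemma 7 completes the proof. $\square$

Theorems 3 and 14 show in particular that, when $W=\infty$, each of $N_{\rm any}$, $N_{\rm sc}$, and $N_{\rm star}$ equals $A/(\kappa r^2)+O(P/r+1)$.

## 5 Problem (*) with simply connected sub-regions

Lemma 12 says that a straight segment cannot stay inside the zigzag of lenses between two rows. A simply connected sub-region can follow this zigzag. Its vehicle then links the two rows while carrying a full workload.

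**Theorem 15.** *Let $W=\mu r^2$ with $0<\mu<\infty$, and let $s=\lceil25\mu\rceil+2$. Then*
$$N_{\rm sc}\le\frac{A}{\bigl(\kappa+\frac1{2s}\bigr)r^2}+\frac AW+O_\mu(P/r+1).$$

*Proof.* Let $w$ be the point with $\|w\|=\|w-v\|$ that lies at distance $1+\sin15^\circ$ from the line $\mathbb Rv$, on the same side as $u$. The triangle $0vw$ has circumradius 1. The parallelogram spanned by $v$ and $w$ has area $2\cos15^\circ+\frac12>\kappa+\frac12$. Define
$$\Lambda_s=\{iu+jv+l((s-1)u+w):\ i\in\{0,\dots,s-1\},\ j,l\in\mathbb Z\}.$$
These points are the vertices of a tiling by copies of $T_0$ and of $0vw$, so every point of the plane is within distance 1 of $\Lambda_s$. The area per point exceeds $\kappa+\frac1{2s}$.

Choose $\varepsilon>0$ sufficiently small in terms of $\mu$, put $\sigma=1-2\varepsilon$, and now let $\Xi=(\sigma\Lambda_s\cap C)\cup Y$. Every point of $C$ is within $\sigma$ of $\Xi$, and
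$$|\Xi|\le\frac A{\kappa+\frac1{2s}}+O_\mu(P+1).$$

Call the $s$ points of $\sigma\Lambda_s$ with given $(j,l)$ a *rod*. The parallelogram between rods $(j,l)$ and $(j+1,l)$ consists of $2s-2$ copies of $\sigma T_0$. They are separated by $2s-3$ edges, each joining the two rods.

For each such edge, intersect the open disks of radius $\sigma$ about its ends. These lenses are disjoint, each has area $\sigma^2(\pi/6-1/2)$, and the closures of consecutive ones meet at a circumcenter. Their total area exceeds $0.0235\,\sigma^2(2s-3)>\mu$.

Increase the radii from $\sigma$ to $1-\varepsilon$. The union of the lenses becomes a connected open set, and for small $\varepsilon$ it remains inside the parallelogram. It therefore contains a simple polygon of area exactly $\mu$ that avoids $Y$. For each parallelogram contained in $C$, make such a polygon a sub-region, called a *connector*. At each point of $\Xi$ choose a small triangular relay in the interior of $C$, with all relays and connectors pairwise disjoint.

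Join these polygons in a chain by disjoint polygonal arcs, beginning and ending on $\partial C$. This divides the rest of $C$ into two topological disks. Cut each into topological disks of area $\mu$ and at most one smaller disk. The resulting partition has at most $|\Xi|+A/\mu+2$ sub-regions.

It remains to check feasibility. The relays of one rod are always connected to one another, as are those of $Y$. A rod with a point in $C$ either has a point in $S$ or lies in $C\setminus S$. In the first case its relays are linked to those of $Y$. In the second case, since $\|v\|<2$, the next rod and the parallelogram between them lie in $C$. The vehicle in that connector is always adjacent to a relay of each rod. Passing from rod to rod, we eventually reach the first case. Thus all relays lie in one component, and every other vehicle is adjacent to a relay. $\square$

## 6 Minimizing the connectivity radius

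We return to the formulation of [4]. Fix $C$, and let $r_{\mathcal S}(n,\beta)$ be the infimum of the radii for which there is a feasible partition into exactly $n$ sub-regions of class $\mathcal S$, each of area at most $\beta A/n$. Put $r_0=(\sqrt3-1)\sqrt{A/n}$.

**Corollary 16.** *The following hold for fixed $\beta$ as $n\to\infty$.*

1. *$r_{\rm any}(n,\infty)\sim r_{\rm sc}(n,\infty)\sim r_{\rm star}(n,\infty)\sim r_0$.*
2. *If $3<\beta\le\infty$, then $r_{\rm cvx}(n,\beta)\sim\sqrt{3/2}\,r_0$. If $1\le\beta<3$, then $\liminf r_{\rm cvx}(n,\beta)/r_0>\sqrt{3/2}$.*
3. *If $1+\mu_0/\kappa\le\beta<\infty$, then $r_{\rm star}(n,\beta)\sim\sqrt{\beta/(\beta-1)}\,r_0$.*

*Proof.* The outputs of Algorithms 1 and 2 can be brought up to exactly $n$ sub-regions by slicing a relay. The upper bounds thus follow by solving the inequalities of Theorems 10 and 14 for $r$. In part 2 the chosen radius satisfies $2\kappa r^2\sim3A/n$, so the workload limit is respected when $\beta>3$.

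Theorem 3 and the first assertion of Theorem 8 give the asymptotic lower bounds $r_0$ and $\sqrt{3/2}\,r_0$. Suppose that $\beta<3$ and that feasible radii $r\sim\sqrt{3/2}\,r_0$ exist along a subsequence. The second assertion of Theorem 8 applies with $\delta\to1-\beta/3>0$. It yields $n\ge(1+c')n$ for some $c'>0$ and all large $n$ in the subsequence, which is absurd.

In part 3, Theorem 11 gives the lower bound if $\beta A/n\ge\mu_0r^2$. Otherwise $r^2>\beta A/(\mu_0n)\ge r_0^2\,\beta/(\beta-1)$ directly. $\square$

The convex algorithm of [4] guarantees $\beta=22/9$. By part 2, no algorithm with that guarantee can be asymptotically optimal among all convex partitions.

## 7 Convexity in higher dimensions

The factor $3/2$ rests on planarity. The definitions of Section 1 extend to $\mathbb R^d$ with volume in place of area, and there the factor disappears.

**Theorem 17.** *Let $C\subset\mathbb R^d$ be a convex body, with $d\ge3$ and $W=\infty$. Then $N_{\rm cvx}/N_{\rm any}\to1$ as $r\to0$.*

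*Proof.* Constants in this proof may depend on $C$ and $d$.

We first construct a convex subdivision with many more vertices than cells. Let $M$ be a large integer, let the indices $i,l$ range over the integers in $[-M,M]$, and put $g(t)=\max_i(2it-i^2)$. Choose $\theta>0$ with $\theta|g|\le1/8$ on $[-M,M]$, and define
$$f(x)=\max_l\bigl\{2lx_d-l^2+\theta\,g(x_{1+(l\bmod2)})\bigr\}+\sum_{j=3}^{d-1}g(x_j).$$
This is a maximum of $O(M^{d-1})$ affine functions. The regions on which they attain the maximum form a convex subdivision.

Fix half-integers $z_1,\dots,z_{d-1}$ in $[-M,M]$ and an index $l<M$. For some $z_d$ within $1/8$ of $l+\frac12$, the terms $l$ and $l+1$ are equal and exceed all other terms. Consider the gradients of the affine functions that attain $f(z)$. Their differences include nonzero multiples of each of the first $d-1$ coordinate vectors, and a vector with nonzero last coordinate. Their convex hull therefore has an interior point $\xi$, and
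$$f(x)\ge f(z)+\xi\cdot(x-z)+\gamma\|x-z\|$$
for some $\gamma>0$ and all $x$.

Call such a point $z$ a *site*. Adding the function $f(z)+\xi\cdot(x-z)+\tau$, with $\tau>0$, to the maximum creates one new cell around $z$. It lies within distance $\tau/\gamma$ of $z$, and all cells remain convex. This can be done at any set of sites simultaneously. After scaling, we obtain for each small $\delta$ a convex partition of $C$ with $O(\delta^{1-d})$ cells, such that every point of $C$ is within $O(\delta)$ of a site in the interior of $C$.

Now let $X$ be the set of points of a transversal of an optimal unrestricted partition. By the argument of Lemma 1, the balls of radius $r$ about $X$ cover $C$. In particular, $N_{\rm any}=\Omega(r^{-d})$.

Put the origin in the interior of $C$ and fix $0<\varepsilon<1/3$. In the closure of $C\setminus(1-\varepsilon)C$, take a maximal set with mutual distances at least $r/3$ that includes a boundary point of $(1-\varepsilon)C$. Let $\Xi$ be its union with $(1-\varepsilon)X$. Then $\Xi$ covers $C$ and is connected, both at radius $(1-\varepsilon)r$. For small $r$ it has at most $N_{\rm any}+O(\varepsilon r^{-d})$ points.

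Take $\delta$ to be a sufficiently small constant multiple of $\varepsilon r$. For each point of $\Xi$, create a cell at a nearby site so that the whole cell is within $\varepsilon r/2$ of that point. The resulting convex partition is feasible, as in Lemma 7. Hence
$$N_{\rm cvx}\le N_{\rm any}+O(\varepsilon r^{-d})+O\bigl((\varepsilon r)^{1-d}\bigr).$$
Divide by $N_{\rm any}$, let $r\to0$, and then let $\varepsilon\to0$. $\square$

## 8 Conclusions

We have determined the optimal fleet size, up to a boundary term, for convex sub-regions when $W\ge2\kappa r^2$ and for star-shaped sub-regions when $W\ge\mu_0r^2$. For every sufficiently large fixed finite value of $W/r^2$, convexity is asymptotically more expensive than star convexity, which is in turn more expensive than simple connectivity. It would be useful to know the smallest admissible $\mu_0$ and the exact coefficient for simply connected sub-regions. The main remaining question is the coefficient for convex sub-regions below the threshold, and in particular for equal areas.
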